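# PRINCIPAL COMPONENTS WITHOUT CONCENTRATION OF MEASURE: EXACT MINIMAX ACCURACY UNDER FOURTH-MOMENT CONDITIONS

Claude

*Autonomous unpublished manuscript*

We consider the estimation of the $r$ leading principal components of $\Sigma=\mathbf E(xx')$ from $n$ i.i.d. copies of $x$, with $r$ fixed and the dimension $p$ arbitrary. We assume that $r$ eigenvalues of $\Sigma$ lie in $[1+\theta,L]$ and the others in $[0,1]$, that $\mathbf E(\|x\|^2xx')\preceq\rho n\Sigma$, and that the one-dimensional marginals of $x$ have fourth moments $o(n/\log^2n)$. We assume neither independent coordinates nor concentration of quadratic forms.

We show that the largest mean squared cosine with the true subspace that can be guaranteed over this class converges to $(1-\rho/\theta^2)_+/(1+\rho/\theta)$. This is the value for the Gaussian spiked model with $p/n\to\rho$, so the Baik–Ben Arous–Péché threshold $\theta=\sqrt\rho$ is the exact threshold for the whole class. Ordinary principal component analysis does not reach it: it can fail completely for every $\theta<2\sqrt\rho$. The condition on the marginals cannot be relaxed to $O(n/\log n)$.

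For $r=1$, an optimal estimator is the leading eigenvector of an unbiased estimate of $\Sigma^k$, with $k$ of order $\log n$, computed after truncating the data. Under a norm bound and a stability condition, we obtain its limiting accuracy for each individual distribution from a linear matrix equation.

**1. Introduction.** When the number of variables is comparable to the number of observations, principal components cannot in general be estimated consistently, and one would like to know how much of them can be recovered. For Gaussian data with covariance $\mathrm{Id}_p+\theta vv'$ and $p/n\to\rho$, random matrix theory gives a precise answer. The squared cosine between $v$ and the leading eigenvector of the sample covariance matrix tends to

$$\varphi(\theta,\rho)=\frac{(1-\rho/\theta^2)_+}{1+\rho/\theta};\tag{1}$$

see [24], [6] and [7]. The change of behavior at $\theta=\sqrt\rho$ is the transition found in [3] and [4].

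Real data are seldom Gaussian. El Karoui [14] asked how far the predictions of random matrix theory depend on the model. He showed that, for limiting spectral distributions, concentration of the quadratic forms $x'Hx$ can replace independence of the coordinates. He also showed that the predictions change for elliptical data, where this concentration fails. Concentration of quadratic forms has since been shown to give the behavior of spikes [26] and optimal local laws [15, 21].

The hypothesis remains restrictive. It already fails for a market that alternates between two regimes with substantially different covariance matrices. It is also hard to verify, and [14] recommends inspecting two of its visible consequences: the data vectors should have nearly equal lengths and be nearly orthogonal.

Without concentration, the available guarantees are much less precise. For bounded vectors, the matrix Bernstein inequality and the analysis of Oja's algorithm lose a logarithm in the required sample size [18]. For Oja's algorithm the loss is real, even in the spiked model [11]. Under bounded kurtosis, robust covariance estimators remove the logarithm, with constants that depend on the kurtosis [1, 23]. Minimax results such as [9] give rates. The sharp transitions of [5] concern the spectrum of the observed matrix for particular noise structures. As far as we know, neither the threshold nor the optimal accuracy has been determined for a class of distributions defined only by moments.

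We determine both (Theorem 2). Suppose that a fixed number of eigenvalues of $\Sigma$ lie in $[1+\theta,L]$ and the rest in $[0,1]$. Suppose also that $\mathbf E(\|x\|^2xx')\preceq\rho n\Sigma$ and that $\mathbf E(u'x)^4=o(n/\log^2n)$, uniformly over unit vectors $u$. Then the minimax accuracy tends to $\varphi(\theta,\rho)$. Thus the Gaussian spiked model is asymptotically least favorable, although the class allows general dependence and a kurtosis almost as large as $n$.

The moment conditions follow from quantitative versions of the two checks proposed in [14], namely an upper bound on lengths and near-orthogonality. Those checks do not, however, justify the usual estimator. We give a mixture of two Gaussians that passes both and for which ordinary principal component analysis (PCA) fails whenever $\theta<2\sqrt\rho$. In the worst case, PCA therefore needs at least four times the necessary number of observations.

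Our estimator comes from exchanging two operations. PCA can be viewed as taking a high power of an unbiased estimate of $\Sigma$. We take instead an unbiased estimate of a high power of $\Sigma$. Its noise is governed by fourth moments alone, and a linear equation replaces the nonlinear systems of Marčenko–Pastur type (Theorem 1).

Several ingredients come from earlier work. Traces of such estimates were used to estimate spectral moments in [20] and [19]. Sums over self-avoiding paths of logarithmic length attain sharp thresholds for matrices with independent entries [22, 17, 12], and color coding [2] makes them computable. For independent entries, overlaps given by a Neumann series in the variance profile appear in [8]. The idea that crossing terms are small when a weak variance is small is familiar from matrix concentration [25, 5]. What we need in addition is an inequality (Lemma 1) that controls all the crossings in a product of logarithmic length when the vectors have no internal structure.

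Section 2 defines the estimator and analyzes it for a given distribution. Section 3 contains the minimax theorem and the two negative results. The Appendix deals with computation.

**2. On unbiased estimates of powers of a covariance matrix.** Let $x,x_1,\dots,x_n$ be i.i.d. in $\mathbb R^p$, with $\mathbf E\|x\|^4<\infty$. Both $p$ and the law of $x$ may depend on $n$. We put $P_i=x_ix_i'$ and $\Sigma=\mathbf E(xx')$. This is the covariance matrix when the mean is known and has been subtracted, but we never use $\mathbf Ex=0$.

The eigenvalues of $\Sigma$ are $\lambda_1\ge\lambda_2\ge\cdots$, with orthonormal eigenvectors $v_i$. We fix $r<p$ and let $\Pi=\sum_{s\le r}v_sv_s'$. We write $A'$ for the transpose, $A^*$ for the adjoint, $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm and $\preceq$ for the semidefinite order.

Fourth moments enter through

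$$\kappa=\sup_{\|u\|=1}\mathbf E(u'x)^4,\qquad w=\frac\kappa n,\qquad \mathcal K(H)=\frac1n\mathbf E\big[(x'Hx)\,xx'\big].$$

The map $\mathcal K$ preserves $\preceq$. By the Cauchy–Schwarz inequality, after separating real and imaginary parts, we have for $y,z\in\mathbb C^p$

$$\mathbf E\big(|x'y|^2|x'z|^2\big)\le\kappa\|y\|^2\|z\|^2,\qquad \|\mathcal K(H)\|\le\|\mathcal K(\mathrm{Id})\|\,\|H\|.\tag{2}$$

Let $m$ divide $n$, and split $\{1,\dots,n\}$ into $m$ groups of equal size. The groups serve only to speed up computation, and the reader may take $m=n$. For $d\le m$, let $\mathcal I_d$ be the set of $d$-tuples whose entries lie in $d$ different groups. Its cardinality is $n^d/\alpha_d$, where $\alpha_d=\prod_{i=0}^{d-1}(1-i/m)^{-1}$. Define

$$U_0=\mathrm{Id},\qquad U_d=\frac1{|\mathcal I_d|}\sum_{(i_1,\dots,i_d)\in\mathcal I_d}P_{i_1}P_{i_2}\cdots P_{i_d}.$$

This matrix is symmetric and has mean $\Sigma^d$. For a real polynomial $f(t)=\sum_dc_dt^d$ of degree at most $m$, we set $\widehat f=\sum_dc_dU_d$.

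2.1. *A second-moment lemma.* A *word of order $j$* is an expression $F=B_0\mathsf PB_1\cdots\mathsf PB_j$, where the $B_i$ are deterministic complex matrices and $B_j$ may be a column vector. Each $\mathsf P$ stands for a new observation, so that $F$ is the function $F(x_1,\dots,x_j)=B_0P_1B_1\cdots P_jB_j$. Let $\bar F$ be the average of this function over all permutations of its arguments. For Hermitian $H\succeq0$, put

$$N_H(F)^2=\frac{j!}{n^j}\,\mathbf E\operatorname{trace}(\bar F^*H\bar F),\qquad N=N_{\mathrm{Id}}.$$

These are seminorms on functions of $j$ observations. We have $N_H(BF)=N_{B^*HB}(F)$, and $N$ is unchanged by transposition. The centered statistic attached to $F$ is

$$\langle F\rangle=\frac1{|\mathcal I_j|}\sum_{(i_1,\dots,i_j)\in\mathcal I_j}B_0(P_{i_1}-\Sigma)B_1\cdots(P_{i_j}-\Sigma)B_j .$$

LEMMA 1. *Let $F$ be a word of order $j\le m$ and let $H\succeq0$. Then*

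(a) $\mathbf E\|\langle F\rangle\|_F^2\le\alpha_jN(F)^2$;

(b) $N_H(\mathsf PF)^2\le N_{\mathcal K(H)}(F)^2+j\sqrt{w\|\mathcal K(\mathrm{Id})\|}\,\|H\|\,N(F)^2$;

(c) $N(\Pi\mathsf PF)^2\le(j+1)\,rw\,N(F)^2$.

PROOF. (a) Replacing every $P_i$ by $P_i-\Sigma$ amounts to centering in each variable. This is an orthogonal projection in $L^2$ that commutes with symmetrization. Since $\mathcal I_j$ is invariant under permutations, $\langle F\rangle$ is an average of $|\mathcal I_j|/j!$ copies of the centered $\bar F$, one for each set of indices. Copies with different index sets are orthogonal, and (a) follows.

(b) Call the variables $x_0,\dots,x_j$, and let $F_i$ be $\bar F$ evaluated at all of them except $x_i$. The symmetrization of $\mathsf PF$ is $(j+1)^{-1}\sum_iP_iF_i$. Expanding the square gives

$$N_H(\mathsf PF)^2=N_{\mathcal K(H)}(F)^2+\frac{j!}{n^j}\,\frac jn\,X,\qquad X=\mathbf E\operatorname{trace}(F_0^*P_0HP_1F_1),$$

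where the last term is absent if $j=0$. The integrand in $X$ has modulus at most $|x_0'Hx_1|\,\|x_0'F_0\|\,\|x_1'F_1\|$, and it vanishes if $x_0$ or $x_1$ does. Otherwise,

$$2\|x_0'F_0\|\,\|x_1'F_1\|\le\frac{\|x_0\|}{\|x_1\|}\|x_0'F_0\|^2+\frac{\|x_1\|}{\|x_0\|}\|x_1'F_1\|^2 .$$

The two terms contribute equally, by symmetry. Put $y=Hx_1/\|x_1\|$, with $y=0$ if $x_1=0$. Neither $y$ nor $F_0$ depends on $x_0$. Writing $\mathbf E_0$ for integration in $x_0$ and using (2), we get

$$\begin{aligned}|X|&\le\mathbf E\big(|x_0'y|\,\|x_0\|\,\|x_0'F_0\|^2\big)\\
&\le\mathbf E\Big[\big(\mathbf E_0|x_0'y|^2\|x_0'F_0\|^2\big)^{1/2}\big(\mathbf E_0\|x_0\|^2\|x_0'F_0\|^2\big)^{1/2}\Big]\\
&\le n\sqrt{w\|\mathcal K(\mathrm{Id})\|}\,\|H\|\,\mathbf E\|\bar F\|_F^2 .\end{aligned}$$

(c) Convexity of the square, applied to $(j+1)^{-1}\sum_i\Pi P_iF_i$, gives $N(\Pi\mathsf PF)^2\le(j+1)N_{\mathcal K(\Pi)}(F)^2$. By (2), $\mathcal K(\Pi)\preceq rw\,\mathrm{Id}$. □

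The identity in the proof of (b) is a discrete form of the isometry for Skorohod integrals. The bound on $X$ shows that lengthening a word acts essentially as $\mathcal K$, as long as its order is $o(w^{-1/2})$.

2.2. *Leading eigenvectors of the unbiased estimates.* For complex $\zeta$ with $|\zeta|>\lambda_{r+1}$, let

$$M_\zeta=\sum_{i>r}\frac{v_iv_i'}{\zeta-\lambda_i},\qquad\mathcal L_\zeta(H)=\mathcal K(M_\zeta^*HM_\zeta),\qquad G(\zeta)=\sum_{j\ge0}\mathcal L_\zeta^j(\mathrm{Id}).$$

When the series converges, $G=G(\zeta)$ solves the linear equation

$$G=\mathrm{Id}+\mathcal K(M_\zeta^*GM_\zeta).\tag{3}$$

Since $\mathcal L_\zeta$ preserves $\preceq$, iteration gives a comparison principle:

$$H\succeq0\ \text{ and }\ H\succeq\mathrm{Id}+\mathcal L_\zeta(H)\quad\Longrightarrow\quad G(\zeta)\text{ converges and }G(\zeta)\preceq H.\tag{4}$$

Fix constants $0<a_0<a<b\le L$ and $C_0>1$, and let $\delta_0=(b-a)/2$.

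When $r>1$, a pure power would favor the first component, so we also need a polynomial that is nearly constant on $[b,L]$. By Runge's theorem there is a real polynomial $h$ such that $|h|\le1/10$ on the disc $|\zeta|\le a$ and $|1-h|\le1/10$ at all complex points within distance $\delta_0$ of $[b,L]$. Fix such an $h$. Given $k$, let $\ell=\lfloor k/\deg h\rfloor$ and

$$f_k=\sum_{\ell/2<i\le\ell}\binom\ell i h^i(1-h)^{\ell-i}.$$

THEOREM 1. *Suppose that, for all large $n$:*

- (A1) *$\lambda_{r+1}\le a_0$ and $b\le\lambda_r\le\lambda_1\le L$;*
- (A2) *$\|x\|^2\le n\log\log n$ a.s. and $\|\mathcal K(\mathrm{Id})\|\le C_0$;*
- (A3) *for all $|\zeta|\ge a$, the series $G(\zeta)$ converges and $\|G(\zeta)\|\le C_0$.*

*Put $g_s=v_s'G(\lambda_s)v_s$. There is a constant $D$, depending only on the constants above and on $h$, such that the following holds whenever*

$$k\ge D\log n,\qquad m\ge Dk,\qquad k^2\kappa/n\to0 .$$

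(i) *Let $r=1$. If $\widehat\mu$ is the largest eigenvalue of $U_k$ and $\widehat v$ is a corresponding unit eigenvector, then*

$$\widehat\mu^{1/k}-\lambda_1\to0\qquad\text{and}\qquad(\widehat v'v_1)^2-\frac1{g_1}\to0\qquad\text{in probability.}$$

(ii) *For any fixed $r$, the projector $\widehat\Pi$ on the $r$ leading eigenvectors of $\widehat{f_k}$ satisfies*

$$\operatorname{trace}(\widehat\Pi\Pi)\ge\sum_{s\le r}\frac1{g_s}-o_P(1).$$

If $m=n$ and $\log n\ll k\ll\sqrt{n/\kappa}$, the estimator in (i) does not require knowledge of the constants in (A1)–(A3).

Equation (3) can be solved for generalized elliptical laws in the sense of [14]. By the concentration results in Section 3.2 of that paper, the distributional hypotheses below cover elliptical laws with bounded radial part, and centered Gaussian copulas whose correlation matrix has bounded norm, when $p\asymp n$.

COROLLARY 1. *Let $x=\xi y$, where $\xi$ is a bounded scalar with a fixed law, independent of $y$, with $\mathbf E\xi^2=1$ and $\mathbf E\xi^4=\eta$. Assume that $\|y\|^2\le Cn$ a.s., that $\sup_{\|u\|=1}\mathbf E(u'y)^4\le C$, and that $\operatorname{var}(y'Hy)=o(n^2)$ uniformly over $\|H\|\le1$. Put*

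$$A_j(\zeta)=\frac\eta n\sum_{i\ge2}\frac{\lambda_i^j}{|\zeta-\lambda_i|^2}.$$

*If* (A1) *holds with $r=1$ and $\limsup A_2(a)<1$, then Theorem 1 applies, and*

$$(\widehat v'v_1)^2-\frac{1-A_2(\lambda_1)}{1-A_2(\lambda_1)+\lambda_1A_1(\lambda_1)}\to0\qquad\text{in probability.}$$

PROOF. Condition (A2) is clear. By the Cauchy–Schwarz inequality, $\mathcal K(H)=\eta\operatorname{trace}(\Sigma H)\Sigma/n+o(\|H\|)$ in operator norm. For $|\zeta|\ge a$ we have $A_j(\zeta)\le A_j(a)$, and $\operatorname{trace}\Sigma\le Cn$. Hence $H_\zeta=\mathrm{Id}+A_1(\zeta)(1-A_2(\zeta))^{-1}\Sigma$ is uniformly bounded, and

$$H_\zeta-\mathcal L_\zeta(H_\zeta)=\mathrm{Id}+o(1)$$

uniformly in $\zeta$. Applying (4) to $(1+o(1))H_\zeta$ gives (A3). Applying $\sum_j\mathcal L_\zeta^j$ to the last display then gives $H_\zeta=G(\zeta)+o(1)$. □

When $\eta=1$, $\lambda_1=1+\theta$ and $\lambda_2=\cdots=\lambda_p=1$, we recover (1).

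2.3. *Proof of Theorem 1.* There are three steps. We first show that words built from resolvents decay geometrically with their order. A contour integral then isolates the contribution of the $r$ leading eigenvalues. Finally, a fourth-moment computation shows that this contribution is close to a matrix of rank $r$.

Throughout, $K=\log\log n$. The hypotheses give $k\sqrt w\to0$, and hence $K^C\sqrt w\to0$ for every fixed $C$. We take $f(t)=(t/\lambda_1)^k$ in case (i) and $f=f_k$ in case (ii). In both cases $\deg f\le k$ and, for some $c_1>0$ and all $s\le r$,

$$\sup_{|\zeta|\le a}|f(\zeta)|\le Ce^{-c_1k},\qquad f(\lambda_s)\to1,\qquad|f(\zeta)|\le2e^{k|\zeta-\lambda_s|/b}\ \text{ if }|\zeta-\lambda_s|\le\delta_0.\tag{5}$$

This is immediate for the power. For $f_k$, the quantity $2^\ell(0.11)^{\ell/2}=(0.44)^{\ell/2}$ bounds $|f_k|$ on the disc and $|1-f_k|$ near $[b,L]$.

We write the resolvent of $\Sigma$ as

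$$R_\zeta=(\zeta\,\mathrm{Id}-\Sigma)^{-1}=M_\zeta+T_\zeta,\qquad T_\zeta=\sum_{s\le r}\frac{v_sv_s'}{\zeta-\lambda_s},$$

and usually drop the index $\zeta$. Let $q_0=(1-1/C_0)^{1/2}$ and $q=(1+q_0)/2$. Choose $c\in(0,\delta_0]$ small and $D>\max(1,1/c_1)$ large, so that

$$q_1:=q\,e^{c/b}(1-1/D)^{-1/2}<1.$$

Note that $\alpha_j\le(1-1/D)^{-j}$ for $j\le k$, and that $\alpha_j\to1$ for fixed $j$.

2.3.1. *Long products of resolvents.*

LEMMA 2. *The following holds for $n$ large. Let $|\zeta|\ge a$ and $1\le j\le k$, and let $F$ be a word of order at most $j-l$, where $l\geq 0$. Then*

$$N\big((M\mathsf P)^lF\big)\le\sqrt{C_0}\,q^lN(F).$$

*If also $\min_{s\le r}|\zeta-\lambda_s|\ge cj/k$, the same bound holds with $R$ in place of $M$.*

PROOF. Let $G=G(\zeta)$. Since $\mathrm{Id}\preceq G\preceq C_0\mathrm{Id}$, we have $N\le N_G\le\sqrt{C_0}N$. By (3), $\mathcal L_\zeta(G)=G-\mathrm{Id}\preceq q_0^2G$. For a word $E$ of order less than $j$, Lemma 1(b) with $H=M^*GM$ therefore gives

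$$N_G(M\mathsf PE)^2\le\big(q_0^2+Ck\sqrt w\big)N_G(E)^2 .$$

Here we used $\|M\|\le1/(a-a_0)$. Under the additional hypothesis, $\|T\|\le k/(cj)$. Since $T=T\Pi$, Lemma 1(c) gives

$$N_G(T\mathsf PE)\le\sqrt{C_0}\,\frac k{cj}\sqrt{jrw}\;N_G(E)\le Ck\sqrt w\,N_G(E).$$

So, for $n$ large, left multiplication by $M\mathsf P$ or by $R\mathsf P$ multiplies $N_G$ by at most $q$. We iterate $l$ times. □

2.3.2. *Isolating the leading eigenvalues.* Write $M_s=M_{\lambda_s}$ and set

$$Y_{s,i}=\big\langle(M_s\mathsf P)^iv_s\big\rangle,\qquad Q_{s,i,l}=\big\langle(M_s\mathsf P)^iv_sv_s'(\mathsf PM_s)^l\big\rangle .$$

Lemmas 1(a) and 2 give

$$\mathbf E\|Y_{s,i}\|^2\le Cq_1^{2i}\quad(i\le k),\qquad\mathbf E\|Q_{s,i,l}\|_F^2\le Cq_1^{2(i+l)}\quad(i+l\le k).\tag{6}$$

For the second bound, we apply Lemma 2 to the transpose of $v_sv_s'(\mathsf PM_s)^l$, and then again to add the factors on the left.

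LEMMA 3. *We have*

$$\mathbf E\Big\|\widehat f-\sum_{s\le r}f(\lambda_s)\sum_{i+l\le k}Q_{s,i,l}\Big\|\le C\big(k\sqrt w+K\sqrt n\,e^{-c_1k}\big)\to0 .$$

PROOF. Substitute $P_i=\Sigma+(P_i-\Sigma)$ in $U_d$. Any $j$ given coordinates of a uniform element of $\mathcal I_d$ form a uniform element of $\mathcal I_j$. Hence

$$U_d=\sum_{j=0}^d\ \sum_{t_0+\cdots+t_j=d-j}\big\langle\Sigma^{t_0}\mathsf P\Sigma^{t_1}\cdots\mathsf P\Sigma^{t_j}\big\rangle .$$

Expanding $R_\zeta$ in powers of $1/\zeta$ on a large circle, we deduce that

$$\widehat f=f(\Sigma)+\sum_{j=1}^k\frac1{2\pi\mathrm i}\oint f(\zeta)\big\langle(R\mathsf P)^jR\big\rangle\,d\zeta .$$

By (5), $f(\Sigma)$ is within $Ce^{-c_1k}$ of $\sum_sf(\lambda_s)Q_{s,0,0}$ in operator norm.

In the $j$th integral, we replace the large circle by two contours. One is the circle $|\zeta|=a$. The other is the boundary $\Gamma_j$ of the union of the discs of radius $\delta_j=cj/k$ centered at $\lambda_1,\dots,\lambda_r$. Both parts of Lemma 2 apply on both contours.

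On $|\zeta|=a$, the resolvent is bounded, so $N(R\mathsf PR)^2\le C\,\mathbf E\|x\|^4/n\le CK^2n$. Lemma 2 gives $N((R\mathsf P)^jR)\le Cq^jK\sqrt n$. By Lemma 1(a) and (5), these integrals contribute at most $CK\sqrt n\,e^{-c_1k}$ in total. This tends to zero because $c_1k\ge\log n$.

On $\Gamma_j$, we write each $R$ as $M+T$ and sort the terms by the first and last occurrences of $T$:

$$\begin{aligned}(R\mathsf P)^jR={}&(M\mathsf P)^jM+\sum_{i+l=j}(M\mathsf P)^i\,T\,(\mathsf PM)^l\\
&+\sum_{i+l<j}(M\mathsf P)^i\;T\mathsf P\;(R\mathsf P)^{j-i-l-1}\;T(\mathsf PM)^l .\end{aligned}$$

Since $M_\zeta$ is analytic inside $\Gamma_j$, the first term integrates to zero. The first sum has only simple poles, and it contributes $\sum_sf(\lambda_s)\sum_{i+l=j}Q_{s,i,l}$.

We bound each word of the last sum from right to left. By transposition and Lemma 2, $N(T(\mathsf PM)^l)\le Cq^l/\delta_j$. The power of $R\mathsf P$ multiplies this bound by $Cq^{j-i-l-1}$. The factor $T\mathsf P$ multiplies it by $\sqrt{jrw}/\delta_j\le Ck\sqrt w$, by Lemma 1(c). The power of $M\mathsf P$ multiplies it by $Cq^i$. The word therefore has seminorm at most $Cq^jk\sqrt w/\delta_j$.

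There are at most $j^2$ such words. The length of $\Gamma_j$ is at most $2\pi r\delta_j$, and $|f|\le2e^{cj/b}$ on it. By Lemma 1(a), the total contribution of these words is at most $Ck\sqrt w\sum_jj^2q_1^j\le Ck\sqrt w$. □

2.3.3. *Terms of bounded order.*

LEMMA 4. *Fix $s\le r$ and $i,l\ge0$, and let $t_i=v_s'\mathcal L_{\lambda_s}^i(\mathrm{Id})v_s$. Then, in $L^2$,*

$$Y_{s,i}'Y_{s,l}-t_i1_{i=l}\to0\qquad\text{and}\qquad\|Q_{s,i,l}-Y_{s,i}Y_{s,l}'\|_F\to0 .$$

PROOF. We drop the index $s$. For a tuple $I=(i_1,\dots,i_j)$ of distinct indices, put

$$y(I)=n^{-j}M(P_{i_1}-\Sigma)\cdots M(P_{i_j}-\Sigma)v,$$

so that $Y_j=\alpha_j\sum_{I\in\mathcal I_j}y(I)$. We have $\mathbf E[(P_1-\Sigma)H(P_1-\Sigma)]/n=\mathcal K(H)-\Sigma H\Sigma/n$. Integrating $x_{i_1},x_{i_2},\dots$ in turn gives

$$n^j\,\mathbf E\|y(I)\|^2=t_j+o(1).\tag{7}$$

Call a quadruple $(I_1,\dots,I_4)$ of such tuples *paired* if $I_1=I_2$, $I_3=I_4$, and $I_1$ and $I_3$ share no index. We claim that, for any four fixed lengths,

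$$\sum_{\text{not paired}}\Big|\mathbf E\big[y(I_1)'y(I_2)\;y(I_3)'y(I_4)\big]\Big|\to0.\tag{8}$$

• *Diagrams.* Let $\nu$ be $n$ times the law of $x/\sqrt n$. It is carried by $\{\|u\|^2\le K\}$, and

$$\int uu'\,d\nu=\Sigma,\qquad\int(u'Bu)\,uu'\,d\nu=\mathcal K(B),\qquad\int(u'y)^2(u'z)^2\,d\nu\le w\|y\|^2\|z\|^2 .$$

A *diagram* consists of four strings of letters, possibly empty. No letter is repeated within a string, and every letter occurs in at least two strings. To a string $\beta_1\cdots\beta_j$ we attach a vector

$$B_0\,u_{\beta_1}u_{\beta_1}'\,B_1\cdots u_{\beta_j}u_{\beta_j}'\,B_j\,v,$$

where the $B$'s are deterministic real matrices of bounded norm. If $y_1,\dots,y_4$ are the four vectors, the *value* of the diagram is the integral of $(y_1'y_2)(y_3'y_4)$, with one copy of $\nu$ for each letter.

We form a directed multigraph on the letters and a root $*$, and put $u_*=v$. Each string contributes the path $*\to\beta_j\to\cdots\to\beta_1$. The integrand is a product of factors $u_\beta'Bu_\gamma$, each of size $O(K)$. There is one factor for each arc, and there are two *closing* factors. One joins the endpoints of paths 1 and 2, and the other joins those of paths 3 and 4.

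Edmonds' theorem [13] states that a rooted directed multigraph contains two arc-disjoint spanning trees directed away from the root, provided that at least two arcs enter every nonempty set of nonroot vertices. This condition holds here, because any letter of such a set lies on two of the paths.

We bound the factors outside the two trees by $CK$ and apply the Cauchy–Schwarz inequality. This leaves two integrals, each of a product of squared factors along one tree. We integrate from the leaves, using $\int(u'y)^2d\nu\le L\|y\|^2$. It follows that every diagram has value $O(K^C)$.

Now suppose that some factor outside the trees joins two distinct vertices $\beta$ and $\gamma$. We keep it with the first tree when applying the Cauchy–Schwarz inequality. We may assume that $\beta$ is not an ancestor of $\gamma$ in that tree, so in particular $\beta\ne*$. After the descendants of $\beta$ have been integrated out, $u_\beta$ appears in exactly two squared factors, and its integral is at most $CwK^2$. The value is then $O(K^C\sqrt w)=o(1)$.

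The two trees use two incoming arcs at each letter. So the last bound applies unless every letter occurs exactly twice and both closing factors are loops. In that remaining case, if any string is nonempty, then strings 1 and 2, or strings 3 and 4, begin with the same letter, which occurs nowhere else. Integrating this letter produces a bounded matrix $\mathcal K(B)$ and leaves a diagram with one letter fewer. By induction, the value tends to zero unless strings 1 and 2 are equal, strings 3 and 4 are equal, and every letter occurs exactly twice.

• *Proof of* (8). The expectation depends only on the pattern of coincidences among the indices, and there are boundedly many patterns. It vanishes if some index occurs only once. Otherwise, the contribution of the pattern is at most the modulus of the value of the corresponding diagram, with each $uu'$ replaced by $uu'-\Sigma/n$.

Expand these differences. Suppose that $t\ge1$ occurrences of some letter are replaced by $-\Sigma/n$. If at least two occurrences remain, we keep the letter. If one remains, it integrates to $\Sigma$. If none remains, then $t\ge2$ and the integration gives a factor $n$. Thus every term containing $\Sigma/n$ is $O(1/n)$ times the value of a diagram, and so tends to zero. The term containing no $\Sigma/n$ tends to zero unless the pattern is paired. This proves (8).

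• *Conclusion.* If $i\ne l$, no quadruple in the expansion of $\mathbf E(Y_i'Y_l)^2$ is paired, so this expectation tends to zero. From (7) and (8) we also get $\mathbf E\|Y_i\|^4=t_i^2+o(1)$. Taking $I_3$ and $I_4$ empty gives $\mathbf E\|Y_i\|^2=t_i+o(1)$. This proves the first assertion.

For the second, write

$$Y_iY_l'-Q_{i,l}=\sum_{I\in\mathcal I_i,\,J\in\mathcal I_l}e(I,J)\,y(I)y(J)',\qquad e(I,J)=\alpha_i\alpha_l-\alpha_{i+l}1_{(I,J)\in\mathcal I_{i+l}} .$$

The coefficients are bounded, and $\sum e(I,J)^2=o(n^{i+l})$ because $m\to\infty$. By (7) and (8), the mean squared Frobenius norm is $O(n^{-i-l})\sum e(I,J)^2+o(1)$, which tends to zero. □

2.3.4. *Assembling the proof.*

PROOF OF THEOREM 1. Let $z_s=\sum_{i\le k}Y_{s,i}$, and let $Z$ be the matrix with columns $z_1,\dots,z_r$. We have $g_s=\sum_it_i$ and $0\le t_i\le C_0q_0^{2i}$. The bounds (6) allow us to sum the conclusions of Lemma 4 over $i$ and $l$, by dominated convergence in $L^1$. Together with Lemma 3 and $f(\lambda_s)\to1$, this gives

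$$\|\widehat f-ZZ'\|\to0\qquad\text{and}\qquad\|z_s\|^2-g_s\to0\qquad\text{in probability.}$$

For $i\ge1$, the vector $Y_{s,i}$ lies in the range of $M_s$. Hence $\Pi z_s=v_s$, and $Z'Z\succeq Z'\Pi Z=\mathrm{Id}_r$. So $ZZ'$ has $r$ eigenvalues at least 1, and its other eigenvalues vanish.

By the Davis–Kahan theorem [10], the projector $\widehat\Pi$ on the $r$ leading eigenvectors of $\widehat f$ is within $o_P(1)$ of $Z(Z'Z)^{-1}Z'$ in operator norm. Therefore

$$\operatorname{trace}(\widehat\Pi\Pi)=\operatorname{trace}\big((Z'Z)^{-1}\big)+o_P(1)\ge\sum_{s\le r}\|z_s\|^{-2}+o_P(1),$$

with equality when $r=1$. This proves (ii) and the second part of (i). Finally, in case (i), $\widehat\mu/\lambda_1^k=g_1+o_P(1)$ with $1\le g_1\le C_0$. Taking $k$th roots gives the first part. □

**3. Minimax accuracy under fourth-moment conditions.** Fix $r\ge1$, $\theta>0$, $\rho>0$ and $L\ge1+\theta$, and let $\kappa_n$ be a positive sequence. Let $\mathcal P_n$ be the set of all laws, in all dimensions $p>r$, such that

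- (C1) $\lambda_{r+1}\le1$ and $1+\theta\le\lambda_r\le\lambda_1\le L$;
- (C2) $\mathbf E(\|x\|^2xx')\preceq\rho n\,\Sigma$;
- (C3) $\mathbf E(u'x)^4\le\kappa_n$ for every unit vector $u$.

An estimator $\widehat\Pi$ maps a sample in $\mathbb R^p$ to an orthogonal projector of rank $r$. The quantity $\operatorname{trace}(\widehat\Pi\Pi)/r$ is the mean squared cosine of the principal angles between the estimated and true subspaces. The minimax accuracy is

$$\mathcal A_n=\sup_{\widehat\Pi}\ \inf_{\mathcal P_n}\ \frac1r\,\mathbf E\operatorname{trace}(\widehat\Pi\Pi).$$

3.1. *Examples and a geometric criterion.* The product $\rho n$ plays the role of the dimension, as the following cases show.

- For a centered Gaussian vector, $\mathbf E(\|x\|^2xx')=\operatorname{trace}(\Sigma)\Sigma+2\Sigma^2$. So (C2) and (C3) hold if $\operatorname{trace}\Sigma+2\lambda_1\le\rho n$ and $3\lambda_1^2\le\kappa_n$.
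- Consider any mixture of laws $\mathcal N(0,\Sigma_\omega)$ with $\lambda_1\le L$. It satisfies (C2) and (C3) if $\operatorname{trace}\Sigma_\omega+2\|\Sigma_\omega\|\le\rho n$ and $3L\|\Sigma_\omega\|\le\kappa_n$ for all $\omega$. Its quadratic forms need not concentrate.
- Every law with $\|x\|^2\le\rho n$ satisfies (C2). This includes suitably normalized vectors and vectors with $O(n)$ bounded coordinates, whatever their copula.

In the last case, (C3) follows from near-orthogonality of the observations.

LEMMA 5. *Suppose that $\|x\|^2\le\rho n$ a.s., that $\lambda_1\le L$ and that $P(|x_1'x_2|>\varepsilon n)\le\varepsilon^2/n^2$. Then $\kappa\le(L+\rho^2)\varepsilon n$.*

PROOF. For a unit vector $u$, let $\mu=\mathbf E(u'x)^4=u'\mathbf E[(u'x)^3x]$. Then

$$\mu^2\le\mathbf E\big[(u'x_1)^3(u'x_2)^3x_1'x_2\big]\le\varepsilon n\big(\mathbf E|u'x|^3\big)^2+(\rho n)^4\frac{\varepsilon^2}{n^2}\le\varepsilon nL\mu+(\rho^2\varepsilon n)^2 .$$

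Solving this quadratic inequality gives the result. □

For the next theorem it is thus enough to have $\varepsilon=o(1/\log^2n)$.

3.2. *The Gaussian spiked model is least favorable.* We can now state the main result.

THEOREM 2. *Suppose that $\kappa_n\to\infty$ and $\kappa_n=o(n/\log^2n)$. Then*

$$\lim_{n\to\infty}\mathcal A_n=\varphi(\theta,\rho)=\frac{(1-\rho/\theta^2)_+}{1+\rho/\theta}.$$

*When $\theta>\sqrt\rho$, the limit is attained by the estimators of Theorem 1, applied to truncated data with $k$ and $m$ of order $\log n$. They require one eigendecomposition and a number of arithmetic operations polynomial in $n$ and $p$, with an exponent depending on $(r,\theta,\rho,L)$.*

We prove the two inequalities in turn. The operation count is in the Appendix.

3.2.1. *Attaining the bound.* There is nothing to prove unless $\theta>\sqrt\rho$. Take $a_0=1$ and $1+\sqrt\rho<a<b<1+\theta$. Let $k=\lceil D\log n\rceil$ and $m=\lceil Dk\rceil$, where $D$ is the constant of Theorem 1 for the value of $C_0$ found below.

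We keep $\tilde n=m\lfloor n/m\rfloor$ observations, and replace by zero each one with $\|x\|^2>\tilde n\log\log\tilde n$. Tildes will refer to the truncated law and to the sample size $\tilde n$. Consider an arbitrary sequence of laws in $\mathcal P_n$.

By (C2),

$$0\preceq\Sigma-\widetilde\Sigma\preceq\frac{\rho n}{\tilde n\log\log\tilde n}\,\Sigma .$$

Hence $\tilde\lambda_{r+1}\le1$ and $\tilde\lambda_r\ge1+\theta-o(1)$, which gives (A1). Also, $\|\widetilde\Pi-\Pi\|\to0$ by the Davis–Kahan theorem.

Condition (C2) says that $\mathbf E[(\|x\|^2-\rho n)xx']\preceq0$. For large $n$, truncation removes a positive semidefinite part of this expectation. Therefore

$$\widetilde{\mathcal K}(\mathrm{Id})\preceq\rho_n\widetilde\Sigma,\qquad\rho_n=\rho n/\tilde n\to\rho .$$

This gives (A2). Since $\tilde\kappa\le\kappa_n$, we also have $k^2\tilde\kappa/\tilde n\to0$.

To check (A3), let $|\zeta|=1+t\ge a$. Put $\gamma=\rho_n/(t^2-\rho_n)$ and $H=\mathrm{Id}+\gamma\widetilde\Sigma$. Because $\tilde\lambda_{r+1}\le1$, we have $\widetilde M_\zeta^*H\widetilde M_\zeta\preceq(1+\gamma)t^{-2}\mathrm{Id}$. Thus

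$$\mathrm{Id}+\widetilde{\mathcal L}_\zeta(H)\preceq\mathrm{Id}+\frac{(1+\gamma)\rho_n}{t^2}\widetilde\Sigma=H .$$

By (4), $\widetilde G(\zeta)\preceq H$. So (A2) and (A3) hold for large $n$, with a constant $C_0$ depending only on $a$, $\rho$ and $L$.

Taking $\zeta=\tilde\lambda_s=1+t$, we find

$$\tilde g_s\le1+\frac{\rho_n(1+t)}{t^2-\rho_n}=\frac1{\varphi(t,\rho_n)} .$$

The function $\varphi$ is continuous and nondecreasing in its first argument, and $t\ge\theta-o(1)$. Theorem 1 now gives

$$\frac1r\operatorname{trace}(\widehat\Pi\Pi)\ge\varphi(\theta,\rho)-o_P(1).$$

The left side lies in $[0,1]$, so we may take expectations. Since the sequence of laws was arbitrary, $\liminf\mathcal A_n\ge\varphi(\theta,\rho)$.

3.2.2. *No estimator does better.* Let $0<\rho_1<\min(\rho,\theta^2)$ and $p=\lfloor\rho_1n\rfloor$. For large $n$, the law $\mathcal N(0,\mathrm{Id}_p+\theta\Pi)$ belongs to $\mathcal P_n$ for every projector $\Pi$ of rank $r$.

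Let $S=n^{-1}\sum_iP_i$, and let $\Pi_S$ be the projector on its $r$ leading eigenvectors. It is known that, in this model,

$$\frac1r\operatorname{trace}(\Pi_S\Pi)\to\varphi(\theta,\rho_1)\qquad\text{in probability;}\tag{9}$$

see [24] for $r=1$ and $\rho_1<1$, and [6, 7] for the general case. By rotation invariance, the law of the left side does not depend on $\Pi$.

We recall the standard argument that $\Pi_S$ is a Bayes rule when $\Pi$ is uniformly distributed. The posterior density of $\Pi$ is proportional to $\exp(\beta\operatorname{trace}(S\Pi))$, where $\beta=n\theta/(2+2\theta)$. Work in an eigenbasis of $S$, with eigenvalues $s_1\ge s_2\ge\cdots$. The posterior is invariant under changes of sign of the coordinates, so the posterior mean of $\Pi$ is diagonal.

Exchanging coordinates $i<j$ preserves the uniform law. It multiplies the density by $\exp(-\beta(s_i-s_j)(\Pi_{ii}-\Pi_{jj}))$ and changes the sign of $\Pi_{ii}-\Pi_{jj}$. Hence this difference has nonnegative posterior mean, and the diagonal of $\mathbf E(\Pi\mid\text{data})$ is nonincreasing. It follows that $\Pi_S$ maximizes $\operatorname{trace}(\widehat\Pi\,\mathbf E(\Pi\mid\text{data}))$ among projectors of rank $r$.

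The worst-case accuracy of any estimator is at most its average accuracy under this prior. So (9) gives $\limsup\mathcal A_n\le\varphi(\theta,\rho_1)$. As $\rho_1$ increases to $\min(\rho,\theta^2)$, the right side tends to $\varphi(\theta,\rho)$. This completes the proof of Theorem 2. □

3.3. *Two negative results.* We first show that ordinary PCA cannot serve as the estimator in Theorem 2, even for light-tailed data whose lengths are nearly equal and whose directions are nearly orthogonal.

PROPOSITION 1. *Let $r=1$, $\theta<2\sqrt\rho$ and $\kappa_n\to\infty$. For large $n$ there are mixtures of two centered Gaussian laws in $\mathcal P_n$, with $p\asymp n$, such that:*

- *$\max_i\big|\|x_i\|^2/n-\rho\big|$ and $\max_{i\ne j}|x_i'x_j|/n$ tend to zero in probability;*
- *with probability tending to one, the leading eigenvector of $S$ is orthogonal to $v_1$.*

PROOF. Fix a small $\tau\in(0,1)$. Let $p_1$ and $p_2$ be the largest integers with $2(p_1+2)\le\rho n$ and $2(\tau p_2+3+3\theta)\le\rho n$. Let $x$ be $\sqrt2\,(y,0)$ or $\sqrt2\,(0,z)$, each with probability $1/2$, where

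$$y\sim\mathcal N(0,\mathrm{Id}_{p_1}),\qquad z\sim\mathcal N\big(0,\operatorname{diag}(1+\theta,\tau\,\mathrm{Id}_{p_2})\big).$$

Then $\Sigma=\operatorname{diag}(\mathrm{Id}_{p_1},1+\theta,\tau\,\mathrm{Id}_{p_2})$, and the law belongs to $\mathcal P_n$ by the second example in Section 3.1. The first assertion follows from Gaussian tail bounds and a union bound.

The matrix $S$ is block diagonal, and each block is built from $n/2+o_P(n)$ observations. The first block has aspect ratio tending to $\rho$, so its norm tends to $(1+\sqrt\rho)^2$ [16]. The second is a spiked model with noise level $\tau$ and aspect ratio tending to $\rho/\tau$. For small $\tau$ its spike is supercritical, and by [4] its norm tends to

$$(1+\theta)\Big(1+\frac\rho{1+\theta-\tau}\Big).$$

As $\tau\to0$, this tends to $1+\theta+\rho$, which is less than $(1+\sqrt\rho)^2$. For small $\tau$, the leading eigenvector of $S$ therefore lies in the first block with probability tending to one, while $v_1$ lies in the second. □

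Next we show that the growth condition on $\kappa_n$ is within one logarithm of the best possible.

PROPOSITION 2. *Let $r=1$, and let $\theta,\rho>0$ be arbitrary. If $\kappa_n\ge8\theta^2(1+\theta)\,n/\log n$, then $\mathcal A_n\to0$.*

PROOF. Put $\sigma=8\theta^2n/\log n$ and $p=\lfloor\sqrt n\rfloor$, and let $e_1,\dots,e_p$ be the canonical basis. Let $\mu_0$ give mass $1/(2\sigma)$ to each point $\pm\sqrt\sigma e_i$, and the remaining mass to $0$. Define $\mu_j$ in the same way, with the masses of $\pm\sqrt\sigma e_j$ multiplied by $1+\theta$.

Under $\mu_j$ we have $\Sigma=\mathrm{Id}+\theta e_je_j'$, $\|x\|^2\le\sigma$ and $\kappa\le(1+\theta)\sigma$. So $\mu_j\in\mathcal P_n$ for large $n$.

The $\chi^2$ divergence of $\mu_j$ from $\mu_0$ is $\theta^2/\sigma+(\theta/\sigma)^2/(1-p/\sigma)$, which is at most $2\theta^2/\sigma$ for large $n$. The likelihood ratio of the sample thus has second moment at most $\exp(2\theta^2n/\sigma)=n^{1/4}$ under $\mu_0$. For any estimator, the Cauchy–Schwarz inequality gives

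$$\frac1p\sum_{j=1}^p\mathbf E_{\mu_j}\widehat\Pi_{jj}\le n^{1/8}\Big(\frac1p\sum_{j=1}^p\mathbf E_{\mu_0}\widehat\Pi_{jj}^2\Big)^{1/2}\le\frac{n^{1/8}}{\sqrt p}\to0.\qquad\square$$

**4. Conclusion.** Formula (1) was derived for a particular estimator in a particular model. We have shown that it is the exact asymptotic minimax accuracy over the class (C1)–(C3), when $\kappa_n\to\infty$ and $\kappa_n=o(n/\log^2n)$. Without concentration of measure, the sample covariance matrix can fall well short of the Gaussian prediction. The prediction can nevertheless be achieved, and bounds on the lengths and inner products of the observations are enough to supply the moment conditions.

The results have limits. The number of components is fixed, and the mean is treated as known. The estimator is optimal in the worst case, and we do not claim that it is best for each individual law. Its running time is polynomial, but with a large exponent. Finally, we have not decided what happens when $\kappa_n$ lies between $n/\log^2n$ and $n/\log n$.

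## APPENDIX

**Computing the estimator.** We use dynamic programming over sets of groups, as in color coding [2]. Let $S_1,\dots,S_m$ be the averages of the $P_i$ within the $m$ groups. For $A\subset\{1,\dots,m\}$, define

$$V(\varnothing)=\mathrm{Id},\qquad V(A)=\sum_{g\in A}S_g\,V(A\setminus\{g\}).$$

Then $V(A)$ is the sum of the products of the matrices $S_g$, $g\in A$, taken in all possible orders. Hence

$$U_d=\frac{(m-d)!}{m!}\sum_{|A|=d}V(A).$$

All the $U_d$ are obtained with at most $m2^m$ matrix multiplications. In Theorem 2 we have $m=O(\log n)$, so this number is polynomial in $n$.
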